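\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathrm F}
\newcommand{\smax}{\sigma^*_{\max}}
\newcommand{\smin}{\sigma^*_{\min}}

\title{\bf A Short Proof of Loading Recovery\\ in Hierarchical Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical contrastive learning (HCL), introduced by Li, Yu and Zhou, uses gradient descent to estimate factors shared by all, some or just one of several modalities. Its main guarantee bounds the error of the loading matrix in three norms at every iteration. We give a short, elementary proof. The prescribed spectral initialization is a fixed point of the algorithm, so the global recovery theorem reduces to one perturbation inequality, which follows by testing a matrix identity on a pair of singular vectors. The argument needs neither incoherence nor a step-size condition, and it lowers the sample requirement from $d(d+\log n)\ll n$ to $d+\log n\ll n$. Two further lemmas give block-wise recovery from an explicit structured initialization, and from any structured initialization that fits the sample covariance at the statistical rate. The block-wise constants depend on the conditioning of each modality, and we show that no estimator can avoid such a dependence.
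\end{abstract}

\section{Introduction}

When several kinds of measurement are taken on the same subjects, a latent factor may affect any subset of them. Separating the factors according to these subsets tells the analyst which sources are redundant and which are complementary. A statistical theory of this task should say when the separation is unique and how accurately it can be computed from noisy data.

One line of work treats the task as a matrix decomposition. \citet{lock} separated joint from individual variation. \citet{slide} and \citet{divas} added partially shared components, which they constructed by projecting and intersecting the signal spaces of the views. \citet{serg} estimated shared subspaces from products of projections, and \citet{song} obtained minimax rates for two views. On the contrastive side, \citet{nakada} related multimodal contrastive losses to the singular value decomposition (SVD). \citet{lyz}, henceforth LYZ, combined these themes in HCL. They proved identifiability of a hierarchical factor model (their Theorem~1) and gave recovery bounds along the gradient descent path, for the whole loading matrix (Theorem~2) and for its blocks (Theorem~3).

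A second line of work analyzes gradient descent on low-rank factors. The recovery statements of LYZ have the form of the matrix completion theorem of \citet{ma}, with three norms, an incoherence condition and a contraction factor. That theorem is proved by an induction that combines restricted strong convexity, leave-one-out sequences and perturbation bounds for an alignment that changes at every step. More recently, \citet{cui} obtained contraction for general losses through an auxiliary regularizer, and \citet{cheng} proved local contraction in Procrustes distance for quadratic networks. These contraction arguments rest on the Frobenius distance modulo all rotations of the factor. Spectral-norm bounds need further work, as do bounds that allow rotations only within blocks.

We show that HCL does not require this machinery, for three reasons. First, in the global theorem the iterates never move, and the Frobenius and row-wise bounds follow from the spectral bound. What remains is to compare two factors through their Gram matrices, which takes a few lines (Lemma~\ref{lem:align}). Second, the hierarchy is encoded in the row projectors of the modalities, so the Gram matrix of the loadings stably determines that of each structure (Lemma~\ref{lem:split}). Third, from a structured initialization the gradient itself contracts in spectral norm, so the iterates barely move (Lemma~\ref{lem:path}). No Hessian is computed and no rotation is tracked along the path. Apart from basic linear algebra, the only result we import is the textbook bound for a sub-Gaussian sample covariance.

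The global theorem of LYZ is proved in full, under weaker hypotheses. The block-wise theorem carries two qualifications. Its constants depend on a quantitative form of the rank condition of LYZ, without which a uniform bound is false (Proposition~\ref{prop:lower}). Also, LYZ define their structured initialization in a supplement that was not available to us. We therefore analyze an explicit initialization of our own and give a criterion for all others, but do not verify that criterion for theirs. For the same reason, our comparison of proof methods is with the literature above.

Section~\ref{sec:method} recalls the model and the algorithm, Section~\ref{sec:theory} states the recovery results, and Section~\ref{sec:disc} discusses their scope. Complete proofs appear in the Supplementary Material that follows.

\section{Method}\label{sec:method}

\noindent\textbf{Notation.} We write $\|A\|$, $\|A\|_\F$ and $\|A\|_{2,\infty}$ for the spectral norm, the Frobenius norm and the maximal Euclidean row norm. The singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ are continued by zeros. All projectors are orthogonal, and the \emph{row projector} of $A$ projects onto its row space. A \emph{leading $k$-projector} of $A$ is a rank-$k$ projector $P$ with $\|A(I-P)\|=\sigma_{k+1}(A)$; the top $k$ right singular vectors supply one. An \emph{optimal alignment} of $A$ to $B$ is any orthogonal $H$ minimizing $\|AH-B\|_\F$. The relations $a\lesssim b$ and $a\ll b$ mean $a\le Cb$ and $a\le b/C$ for a sufficiently large constant $C$. Constants depend only on the number of modalities and on the constants in the stated assumptions.

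\subsection{Hierarchical Decomposition Model}

Fix the number $M$ of modalities; LYZ take $M=3$. A \emph{structure} is a nonempty set $s\subseteq[M]=\{1,\dots,M\}$, and it carries a latent vector $z_s$ of dimension $r_s\ge0$. We observe $n$ independent copies of
\begin{equation}\label{eq:model}
x^{(m)}=f^{(m)}\Big(\sum_{s\ni m}W_s^{(m)}z_s+\epsilon^{(m)}\Big),\qquad m\in[M],
\end{equation}
where $W_s^{(m)}\in\mathbb R^{d_m\times r_s}$. Put $d=\sum_m d_m$ and $r=\sum_s r_s$. The stacked vectors $z$ and $\epsilon$ are centered and independent of each other, with covariances $I_r$ and $\sigma_\epsilon^2I_d$. As in the theory of LYZ, the links $f^{(m)}$ are known and invertible. After inverting them we have $x=Wz+\epsilon$, where $W\in\mathbb R^{d\times r}$ has blocks $W_s^{(m)}$.

For any $V\in\mathbb R^{d\times r}$, let $V^{(m)}$ denote the rows of modality $m$ and $V_s$ the columns of structure $s$. Call $V$ \emph{structured} if, like $W$, it has $V_s^{(m)}=0$ for $m\notin s$. Let $\Pi_s$ be the projector of $\mathbb R^r$ onto the coordinates of $s$, and let $P_m=\sum_{s\ni m}\Pi_s$, which has rank $k_m=\sum_{s\ni m}r_s$. Then
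\begin{equation}\label{eq:atoms}
\Pi_s=\prod_{m\in s}P_m\prod_{m\notin s}(I-P_m).
\end{equation}
The \emph{rank condition} of LYZ asks that $[W_s^{(m)}]_{s\ni m}$ have full column rank for each $m$. Equivalently, $P_m$ is the row projector of $W^{(m)}$ for each $m$, or again
\[
\gamma:=\max\{c:\ (W^{(m)})^\top W^{(m)}\succeq cP_m\text{ for all }m\}>0.
\]
Summing over $m$ gives $W^\top W\succeq\gamma I_r$.

\begin{theorem}[Existence and identifiability]\label{thm:id}\leavevmode
\begin{enumerate}
\item If $x^{(m)}=f^{(m)}(A^{(m)}u)$ for arbitrary matrices $A^{(m)}$ and a centered, square-integrable vector $u$, then $x$ has a representation \eqref{eq:model} with $\epsilon=0$.
\item Let two models \eqref{eq:model} with the same links satisfy the rank condition and give the same law of $x$. Suppose that their noise variances agree, or that $r,r'<d$. Then $r'_s=r_s$ and $W'_s=W_sQ_s$ for orthogonal matrices $Q_s$. The latent vectors producing a given signal $Wz=W'z'$ satisfy $z'_s=Q_s^\top z_s$.
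\end{enumerate}
\end{theorem}

This is Theorem~1 of LYZ with the meaning of identifiability spelled out. As there, the rank condition enters only in the second part. The proviso on the noise is needed because, when $r=d$, isotropic noise can be absorbed into the loadings. From now on $r<d$, as the noise estimator below requires.

\subsection{Gradient Descent for the Contrastive Loss}

Let $S_n=(n-1)^{-1}\sum_i x_ix_i^\top$, let $\hat\sigma_\epsilon^2$ be the mean of its $d-r$ smallest eigenvalues, and put $\tilde S_n=S_n-\hat\sigma_\epsilon^2I_d$. With known links, Algorithm~1 of LYZ is the iteration
\begin{equation}\label{eq:gd}
V_{t+1}=V_t-\eta\,(V_tV_t^\top-\tilde S_n)V_t,
\end{equation}
which is gradient descent on $\frac14\|VV^\top-\tilde S_n\|_\F^2$. The \emph{spectral initialization} is $X=U_r\Lambda_r^{1/2}$, where $\Lambda_r$ and $U_r$ hold the top $r$ singular values and left singular vectors of $\tilde S_n$. Section~\ref{sec:init} turns $X$ into a structured matrix.

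\section{Theoretical Analysis}\label{sec:theory}

Let $\smax=\sigma_1(W)^2$, $\smin=\sigma_r(W)^2$ and $\kappa=\smax/\smin$. All bounds are expressed through the rate of LYZ,
\[
\delta_n=\sqrt{\frac{r+\log n}{n}}+\Big(\frac{\sigma_\epsilon}{\sqrt{\smin}}+\frac{\sigma_\epsilon^2}{\smin}\Big)\sqrt{\frac{d+\log n}{n}}.
\]

\subsection{Global Loading Recovery}

\begin{assumption}\label{as:global}
$W$ has rank $r$, and $\kappa$ is bounded.
\end{assumption}

\begin{assumption}\label{as:dist}
Each $z_s$ and each $\epsilon^{(m)}/\sigma_\epsilon$ has independent coordinates with bounded sub-Gaussian norm, and $\sigma_\epsilon^2\lesssim\smin$.
\end{assumption}

\begin{theorem}\label{thm:global}
Let Assumptions~\ref{as:global} and~\ref{as:dist} hold, and let $d+\log n\ll n$. Run \eqref{eq:gd} from $V_0=X$ with any step size, and let $H_t$ be an optimal alignment of $V_t$ to $W$. With probability at least $1-4/n$, for all $t\ge0$,
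\begin{align*}
\|V_tH_t-W\|&\lesssim\delta_n\|W\|,\\
\|V_tH_t-W\|_\F&\lesssim\delta_n\|W\|_\F,\\
\|V_tH_t-W\|_{2,\infty}&\lesssim\sqrt{d/r}\,\delta_n\|W\|_{2,\infty}.
\end{align*}
\end{theorem}

Theorem~2 of LYZ has the same right-hand sides multiplied by $1+\rho^t$, where $0<\rho<1$. It also assumes incoherence, a small step size and $d(d+\log n)\ll n$. It is therefore contained in Theorem~\ref{thm:global}. Incoherence plays no role because the row-wise bound needs only a lower bound on $\|W\|_{2,\infty}$, and $\|W\|_{2,\infty}\ge\|W\|_\F/\sqrt d$ always holds.

\subsection{Block-wise Loading Recovery}

Each structure is now aligned separately. For $r_s>0$, let $H_{s,t}$ be an optimal alignment of $V_{s,t}$ to $W_s$. In each of the three norms, write $\|W_{\max}\|$ for $\max_{s,m}\|W_s^{(m)}\|$.

\begin{assumption}\label{as:block}
The rank condition holds, and $\smax/\gamma$ is bounded.
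\end{assumption}

Since $\smin\ge\gamma$, this implies Assumption~\ref{as:global}.

\begin{theorem}\label{thm:block}
Let Assumptions~\ref{as:dist} and~\ref{as:block} hold, and let $d+\log n\ll n$. Let $V_0$ be the initialization of Section~\ref{sec:init}, or any structured matrix, possibly data-dependent, with
\begin{equation}\label{eq:fit}
\|V_0V_0^\top-\tilde S_n\|\lesssim\delta_n\smax.
\end{equation}
Run \eqref{eq:gd} with $0<\eta\le1/(4\smax)$. With probability at least $1-4/n$, for all $s$ with $r_s>0$, all $m\in[M]$ and all $t\ge0$,
\begin{align*}
\|V_{s,t}^{(m)}H_{s,t}-W_s^{(m)}\|&\lesssim\delta_n\|W_{\max}\|,\\
\|V_{s,t}^{(m)}H_{s,t}-W_s^{(m)}\|_\F&\lesssim\delta_n\|W_{\max}\|_\F,\\
\|V_{s,t}^{(m)}H_{s,t}-W_s^{(m)}\|_{2,\infty}&\lesssim\sqrt{d/r}\,\delta_n\|W_{\max}\|_{2,\infty}.
\end{align*}
\end{theorem}

These are the bounds of Theorem~3 of LYZ, including those for the zero blocks. To compare hypotheses, let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and smallest squared singular values among the nonzero blocks, and let $\kappa_{\max}=\sigma_{\max}/\sigma_{\min}$. For $M=3$ there are at most twelve such blocks, so $\smax\le12\sigma_{\max}$. Our step sizes therefore include their range $\eta\le2/(1369\kappa_{\max}\sigma_{\max})$.

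LYZ assume that $\kappa_{\max}$ is bounded and that $\gamma>0$. For a fixed $W$, this gives Assumption~\ref{as:block}. If $W$ varies with $n$, Assumption~\ref{as:block} asks in addition that $\gamma\gtrsim\sigma_{\min}$. The next result shows that positivity of $\gamma$ is then insufficient, whatever the algorithm.

\begin{proposition}\label{prop:lower}
For every $n$ there are two Gaussian models \eqref{eq:model} with $M=3$, $d=6$, $r=3$, $\sigma_\epsilon=1$ and the same dimensions $r_s$, with the following properties. Both satisfy the rank condition and have $\smin,\smax,\sigma_{\min},\sigma_{\max}\in[1,10]$. For every estimator $\hat V$, under one of the two models,
\[
\Pr\Big(\max_{s,m}\ \min_{H\text{ orthogonal}}\|\hat V_s^{(m)}H-W_s^{(m)}\|\ge\tfrac12\Big)\ge\tfrac13 .
\]
\end{proposition}

Incoherence is automatic when $d=6$. These models thus meet all the stated assumptions of LYZ with constants independent of $n$, while $\delta_n\to0$.

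\begin{remark}
Condition \eqref{eq:fit} involves no alignment and no individual block. It is also necessary for the conclusion. If the first bound of Theorem~\ref{thm:block} holds at $t=0$, then summing over blocks gives $\|V_0V_0^\top-WW^\top\|\lesssim\delta_n\smax$, and \eqref{eq:fit} follows on the event of Lemma~\ref{lem:cov}.
\end{remark}

\section{Discussion}\label{sec:disc}

With known links, the recovery rate of HCL is already attained at initialization, and gradient descent has only to preserve it. The same algebraic fact drives both parts of the argument. If $Z^\top D$ is symmetric, then
\[
(DZ^\top+ZD^\top)Z=D(Z^\top Z)+(ZZ^\top)D,
\]
so that $D$ is multiplied only by positive semidefinite matrices and can be controlled directly in spectral norm. The symmetry comes from optimal alignment when $D$ is the estimation error, and from the form of the loss when $D$ is the gradient.

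We have analyzed the update \eqref{eq:gd} as LYZ display it, so the zero blocks stay small but need not stay exactly zero. A variant that resets them after each step would lose the symmetry and need a different argument. We have not treated learned encoders or the downstream regression bounds of LYZ.

\bigskip
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

In Sections~\ref{sec:pg} and~\ref{sec:pb} we normalize $\|W\|=1$. This loses nothing: dividing the data and the iterates by $\|W\|$, and multiplying $\eta$ by $\|W\|^2$, preserves \eqref{eq:gd}, $\delta_n$ and all the statements.

\section{A Structured Initialization}\label{sec:init}

We imitate \eqref{eq:atoms}, in the spirit of the projection constructions of \citet{slide} and \citet{serg}. Given $V\in\mathbb R^{d\times r}$, choose
\begin{equation}\label{eq:hat}
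\begin{aligned}
&\hat P_m,\ \text{a leading $k_m$-projector of }V^{(m)},\\
&\hat\Pi_s,\ \text{a leading $r_s$-projector of }T_s=\prod_{m\in s}\hat P_m\prod_{m\notin s}(I-\hat P_m),
\end{aligned}
\end{equation}
with the factors in any fixed order. To initialize, apply this to $V=X$, write $\hat\Pi_s=O_sO_s^\top$ with $O_s\in\mathbb R^{r\times r_s}$, and set
\[
V_{s,0}=J_sXO_s,
\]
where $J_s$ is the coordinate projector of $\mathbb R^d$ that keeps the modalities in $s$. The resulting $V_0$ is structured.

\section{Proof of Global Recovery}\label{sec:pg}

The first lemma is a spectral-norm counterpart of the Frobenius bound of \citet[Lemma~5.4]{tu}. Its proof adapts the Sylvester-equation argument familiar from perturbation bounds for matrix square roots; see \citet{schmitt}.

\begin{lemma}\label{lem:align}
Let $A,B\in\mathbb R^{d\times k}$ with $B$ of rank $k$, and let $H$ be an optimal alignment of $A$ to $B$. Then
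\[
\|AH-B\|\le\frac{2\|AA^\top-BB^\top\|}{\sigma_k(B)}.
\]
\end{lemma}

\begin{proof}
Put $Y=AH$, $D=Y-B$, $Z=Y+B$ and $E=AA^\top-BB^\top$. By optimality, the trace of $B^\top Y$ equals the sum of its singular values, so $B^\top Y$ is symmetric positive semidefinite. Hence $Z^\top D=Y^\top Y-B^\top B$ is symmetric, and $Z^\top Z\succeq B^\top B$. Since $2E=DZ^\top+ZD^\top$,
\[
2EZ=DZ^\top Z+ZZ^\top D.
\]
Take unit vectors $u,v$ with $Dv=\|D\|u$ and $D^\top u=\|D\|v$. Then
\[
\|D\|\big(\|Zv\|^2+\|Z^\top u\|^2\big)=2u^\top EZv\le2\|E\|\,\|Zv\|,
\]
and the claim follows from $\|Zv\|\ge\sigma_k(B)$.
\end{proof}

We use the following standard bound \citep[Theorem~4.6.1]{versh}. If $y_1,\dots,y_n\in\mathbb R^k$ are independent, centered and isotropic with bounded sub-Gaussian norm, and $k+\log n\le n$, then with probability at least $1-2/n$,
\begin{equation}\label{eq:versh}
\Big\|\frac1n\sum_iy_iy_i^\top-I_k\Big\|\lesssim\sqrt{\frac{k+\log n}{n}}.
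\end{equation}

\begin{lemma}\label{lem:cov}
Under the hypotheses of Theorem~\ref{thm:global}, $\|\tilde S_n-WW^\top\|\lesssim\delta_n$ with probability at least $1-4/n$.
\end{lemma}

\begin{proof}
The vector $(z,\epsilon/\sigma_\epsilon)$ is isotropic. It is sub-Gaussian because it consists of boundedly many sub-Gaussian blocks. Apply \eqref{eq:versh} to this vector and to $z$ alone (only to $z$ if $\sigma_\epsilon=0$). Let $\Sigma=WW^\top+\sigma_\epsilon^2I$. Expanding $x_ix_i^\top$ into signal, cross and noise terms gives
\[
\Big\|\frac1n\sum_ix_ix_i^\top-\Sigma\Big\|\lesssim\sqrt{\frac{r+\log n}{n}}+(\sigma_\epsilon+\sigma_\epsilon^2)\sqrt{\frac{d+\log n}{n}}\le\delta_n .
\]
Replacing $1/n$ by $1/(n-1)$ adds $O(1/n)$, so $\|S_n-\Sigma\|\lesssim\delta_n$. The last $d-r$ eigenvalues of $\Sigma$ equal $\sigma_\epsilon^2$, so Weyl's inequality gives $|\hat\sigma_\epsilon^2-\sigma_\epsilon^2|\le\|S_n-\Sigma\|$. Thus $\|\tilde S_n-WW^\top\|\le2\|S_n-\Sigma\|$.
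\end{proof}

Both recovery theorems hold deterministically on this event. Note that $\delta_n\lesssim\sqrt{(d+\log n)/n}\ll1$.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $e=\|\tilde S_n-WW^\top\|\lesssim\delta_n$, so that $e<\smin/2$. By Weyl's inequality, $r$ eigenvalues of $\tilde S_n$ exceed $e$ and the others lie in $[-e,e]$. Hence $XX^\top$ is the part of the eigendecomposition of $\tilde S_n$ belonging to the former, and
\begin{equation}\label{eq:X}
(XX^\top-\tilde S_n)X=0,\qquad\|XX^\top-WW^\top\|\le2e.
\end{equation}
The first relation gives $V_t=X$ for all $t$. By the second and Lemma~\ref{lem:align}, the error $D=V_tH_t-W$ satisfies $\|D\|\le4\sqrt\kappa\,e\lesssim\delta_n$. The other two bounds follow from
\[
\|D\|_\F\le\sqrt r\,\|D\|,\quad \|W\|_\F\ge\sqrt{r/\kappa},\qquad
\|D\|_{2,\infty}\le\|D\|,\quad \|W\|_{2,\infty}\ge\sqrt{r/(\kappa d)}.\qedhere
\]
\end{proof}

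\section{Proof of Block-wise Recovery}\label{sec:pb}

\begin{lemma}\label{lem:split}
Let Assumption~\ref{as:block} hold, and let $V\in\mathbb R^{d\times r}$ satisfy $\|VV^\top-WW^\top\|\le e\le1$. For any choice of the projectors \eqref{eq:hat} and every $s$,
\[
\|V\hat\Pi_sV^\top-W_sW_s^\top\|\lesssim e.
\]
\end{lemma}

\begin{proof}
We first derive a simple case of the bound of \citet{wedin}. Let $B$ have rank $k\ge1$ and row projector $P$, and let $\hat P$ be a leading $k$-projector of $A$. Projectors of equal rank satisfy $\|P-\hat P\|=\|P(I-\hat P)\|$ \citep[Section~I.5]{ss}. Therefore
\begin{equation}\label{eq:wedin}
\sigma_k(B)\|P-\hat P\|\le\|B(I-\hat P)\|\le\|A-B\|+\sigma_{k+1}(A)\le2\|A-B\|.
\end{equation}
When $k=0$, both projectors vanish.

Let $H$ be an optimal alignment of $V$ to $W$. Replacing $V$ by $VH$ and each projector $\hat P$ in \eqref{eq:hat} by $H^\top\hat PH$ preserves \eqref{eq:hat} and $V\hat\Pi_sV^\top$. By Lemma~\ref{lem:align} we may thus assume $\|V-W\|\lesssim e$. Applying \eqref{eq:wedin} to $(A,B)=(V^{(m)},W^{(m)})$ gives $\|\hat P_m-P_m\|\le2\|V-W\|/\sqrt\gamma\lesssim e$. Applying it to $(T_s,\Pi_s)$, and changing the factors of \eqref{eq:atoms} one at a time, gives
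\[
\|\hat\Pi_s-\Pi_s\|\le2\|T_s-\Pi_s\|\le2\sum_m\|\hat P_m-P_m\|\lesssim e.
\]
Hence $V\hat\Pi_sV^\top$ is within $O(e)$ of $W\Pi_sW^\top=W_sW_s^\top$.
\end{proof}

Confining a trajectory by summing geometrically decaying steps is a classical device \citep{polyak,oymak}. The identity \eqref{eq:rec} below allows it to be used in spectral norm.

\begin{lemma}\label{lem:path}
Let $S$ be symmetric, and let $V_{t+1}=V_t-\eta G_t$, where $V_t\in\mathbb R^{d\times r}$, $R_t=V_tV_t^\top-S$ and $G_t=R_tV_t$. Put $\alpha=\sigma_r(V_0)$ and $\beta=\|V_0\|$. If $\alpha>0$, $0<\eta\le1/(2\beta^2)$ and $\|R_0\|\le\alpha^4/(40\beta^2)$, then for all $t$,
\[
\|V_t-V_0\|\le b:=2\beta\|R_0\|/\alpha^2.
\]
\end{lemma}

\begin{proof}
We have $R_{t+1}=R_t-\eta G_tV_{t+1}^\top-\eta V_tG_t^\top$. Multiply on the right by $V_{t+1}$. The matrix $G_t^\top V_{t+1}=V_t^\top R_tV_t-\eta G_t^\top G_t$ is symmetric, and $R_tV_{t+1}=G_t-\eta R_tG_t$, so
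\begin{equation}\label{eq:rec}
G_{t+1}=G_t\big(\tfrac12I-\eta V_{t+1}^\top V_{t+1}\big)+\big(\tfrac12I-\eta V_tV_{t+1}^\top-\eta R_t\big)G_t.
\end{equation}
Let $q=1-\eta\alpha^2/2$, and suppose inductively that $\|G_j\|\le q^j\|G_0\|$ for $j\le t$. Summing the steps gives
\[
\|V_j-V_0\|\le\frac{\eta\|G_0\|}{1-q}\le b\le\beta\qquad(j\le t+1).
\]
Each of $V_{t+1}^\top V_{t+1}$, $V_tV_{t+1}^\top$ and $R_t$ is then within $3\beta b$ of $V_0^\top V_0$, $V_0V_0^\top$ and $R_0$, respectively. The step-size condition gives $\|\frac12I-\eta V_0^\top V_0\|=\frac12-\eta\alpha^2$ and $\|\frac12I-\eta V_0V_0^\top\|\le\frac12$. Thus \eqref{eq:rec} yields
\[
\|G_{t+1}\|\le\big(1-\eta\alpha^2+\eta(9\beta b+\|R_0\|)\big)\|G_t\|\le q\|G_t\|,
\]
because $9\beta b+\|R_0\|\le19\beta^2\|R_0\|/\alpha^2\le\alpha^2/2$. This closes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
We claim that for all $s$ and $t$,
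\begin{equation}\label{eq:gram}
\|V_{s,t}V_{s,t}^\top-W_sW_s^\top\|\lesssim\delta_n.
\end{equation}
First let $t=0$. For the initialization of Section~\ref{sec:init}, apply Lemma~\ref{lem:split} to $X$, using \eqref{eq:X}, and note that $V_{s,0}V_{s,0}^\top=J_sX\hat\Pi_sX^\top J_s$ and $J_sW_s=W_s$. For a structured $V_0$ satisfying \eqref{eq:fit}, Lemma~\ref{lem:cov} lets us apply Lemma~\ref{lem:split} to $V_0$ itself. Since $V_0^{(m)}(I-P_m)=0$, we may choose $\hat P_m=P_m$ and $\hat\Pi_s=\Pi_s$, which gives \eqref{eq:gram}.

In either case, summing over $s$ gives $\|V_0V_0^\top-WW^\top\|\lesssim\delta_n$. Lemma~\ref{lem:path} therefore applies to $S=\tilde S_n$, with $\alpha^2\ge\gamma/2$, $\beta^2\le2$ and $\|R_0\|\lesssim\delta_n\ll1$. It gives $\|V_t-V_0\|\lesssim\delta_n$, which extends \eqref{eq:gram} to every $t$.

Since $\sigma_{r_s}(W_s)\ge\sqrt\gamma$, Lemma~\ref{lem:align} turns \eqref{eq:gram} into $\|V_{s,t}H_{s,t}-W_s\|\lesssim\delta_n$. Every row block of this error is then $O(\delta_n)$ in the spectral and row-wise norms, and $O(\sqrt r\,\delta_n)$ in the Frobenius norm. Finally, some nonzero block of $W$ has at least $r/2^M$ singular values, all at least $\sqrt\gamma$. Hence
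\[
\|W_{\max}\|\gtrsim1,\qquad\|W_{\max}\|_\F\gtrsim\sqrt r,\qquad\|W_{\max}\|_{2,\infty}\gtrsim\sqrt{r/d},
\]
and the three bounds follow.
\end{proof}

\section{Proofs of Identifiability and the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
For the first part, write $\operatorname{Cov}(u)=BB^\top$ with $B$ of full column rank. Almost surely $u$ lies in the range of $B$, so $u=Bz_{[M]}$, where $z_{[M]}=(B^\top B)^{-1}B^\top u$ is centered with identity covariance. Take $W_{[M]}^{(m)}=A^{(m)}B$ and leave the other structures empty.

For the second part, $\operatorname{Cov}(x)=WW^\top+\sigma_\epsilon^2I$, whose smallest eigenvalue is $\sigma_\epsilon^2$ when $r<d$. Under either proviso, then, $WW^\top=W'W'^\top$. Both factors have full column rank, so $r=r'$, and Lemma~\ref{lem:align} gives $W'=WQ$ with $Q$ orthogonal. Taking row projectors of each modality gives $P'_m=Q^\top P_mQ$, so $\Pi'_s=Q^\top\Pi_sQ$ by \eqref{eq:atoms}. Comparing ranks, $r'_s=r_s$, and hence $\Pi'_s=\Pi_s$. Thus $Q$ commutes with every $\Pi_s$ and is block diagonal. Finally, $Wz=WQz'$ forces $z'=Q^\top z$.
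\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use Le Cam's two-point method. With indices modulo $3$, let $\zeta_1,\zeta_2,\zeta_3$ be independent standard normal variables, where $\zeta_m$ belongs to the structure $\{m-1,m\}$. For $0<\tau\le1$ and standard normal noise, put
\[
x^{(m)}=\begin{pmatrix}a&b\\ \tau&0\end{pmatrix}\begin{pmatrix}\zeta_m\\ \zeta_{m+1}\end{pmatrix}+\epsilon^{(m)},\qquad(a,b)=(1,2)\ \text{or}\ (2,1).
\]
The rank condition holds because $b\tau\ne0$, and the nonzero blocks have squared norms in $[1,5]$. Up to row order, $W$ stacks $aI+bC$ on $\tau I$, where $C$ is the $3\times3$ cyclic shift. In both models
\[
(aI+bC)(aI+bC)^\top=(aI+bC)^\top(aI+bC)=5I+2(C+C^\top).
\]
So $W^\top W$ has eigenvalues $9+\tau^2$, $1+\tau^2$, $1+\tau^2$, and the two covariances of $x$ have the same positive definite limit as $\tau\to0$. Given $n$, choose $\tau$ so small that the two laws of the sample are within $1/3$ in total variation.

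The block $W_{\{1,2\}}^{(1)}$ has norm $b$. Let $\mathcal A$ be the event that its estimate has norm at most $3/2$. After any alignment, the error is at least $1/2$ on $\mathcal A$ when $b=2$, and on $\mathcal A^c$ when $b=1$. Since $\Pr_{b=2}(\mathcal A)+\Pr_{b=1}(\mathcal A^c)\ge2/3$, one of these probabilities is at least $1/3$.
\end{proof}

\end{document}
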